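# Approximate Slack Matching of Quasi Delay-Insensitive Circuits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** Prakash and Martin reduced slack matching to mixed integer linear programming. We give polynomial-time algorithms with worst-case guarantees. They apply to mixtures of half-buffers and full-buffers with unconditional communication, under a condition on the initial state. The inserted buffer must satisfy some delay conditions, chiefly that it responds no more slowly than the processes.

Suppose that rising and falling transitions have equal delays, the processes satisfy a local regularity condition, and the target cycle time τ₀ is attainable. We reach cycle time τ₀ + 2f, where f is the forward latency of one buffer. The cost is at most d_max/d_min times the optimum, plus one buffer per initially full channel, where [d_min, d_max] is the dynamic slack of the buffer. If every handshake has a timing margin of f, we meet τ₀ itself. Using recent hardness results for graph coloring and unique games, we show that neither the term 2f nor the cost ratio can be improved in general unless P = NP. Weaker guarantees hold for irregular processes and for processes with unequal rising and falling delays.

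## I. Introduction

A quasi delay-insensitive (QDI) circuit is a network of processes synchronized by handshakes. Such a network can be slow even when every process is fast, because a message that arrives early has nowhere to wait. *Slack matching* adds buffers to the channels so that the circuit meets a target cycle time τ₀ at the least cost. As usual, we assume that the circuit is slack elastic, so added buffers do not affect its correctness, and that every process uses each of its channels once per cycle.

Prakash and Martin [13] gave two mixed integer linear programs (MILPs) for this problem. The programs can be written down in polynomial time, but the problem is NP-complete [12]. The later methods that we know for general topologies either solve an integer program or are heuristics without a worst-case bound. This paper studies what can be guaranteed in polynomial time.

### A. Motivation

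The natural approach is to solve a linear relaxation and round the numbers of buffers. Either direction of rounding can fail. Rounding down leaves a branch of a reconvergent fanout with too little slack. Rounding up adds latency, which accumulates around a ring.

Consider one channel whose handshake has μ time units to spare. Without buffers, a message can wait on it for any time in [0, μ]. With buffers, the message spends at least the forward latency f of one buffer there. When μ < f, waiting times between μ and f cannot be realized. Raising the cycle time by 2Δ gives every channel Δ more time to spare, so this gap closes when μ + Δ ≥ f.

We show that a suitable rounding succeeds once the gap is closed, whatever the size of the circuit. We also show that an open gap, however narrow, makes the problem NP-hard.

### B. Outline

Section II describes the model and states Assumptions 1 and 2, which apply throughout. They restrict the initial state and the inserted buffer. Section III gives necessary and sufficient conditions for slack matching. These have linear size, have one integer variable per channel, and allow half-buffers and full-buffers to be mixed. That section also defines the *margin* μ of a system and the class of *regular* processes.

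Section IV contains the algorithms. Table I shows their main guarantees. In it, OPT is the least cost of meeting τ₀, b is the backward latency of the buffer, and h = τ₀/2 − b. In the notation of [13], h/f is the ratio d_max/d_min of the buffer.

| Processes | Cycle time at most | Cost at most |
|---|---|---|
| Equal phases, regular | τ₀ + 2f | (h/f) OPT |
| Equal phases, integer data, μ + Δ ≥ f − 1 | τ₀ + 2Δ | h OPT/(Δ+1) |
| Equal phases, arbitrary, b ≥ 0 | 2τ₀ | OPT |
| Unequal phases, regular | τ₀ + 2(f+σ) | (2h−f) OPT/(f+σ) |
| Unequal phases, arbitrary, b ≥ 0 | 3τ₀ | OPT |

*Table I. Guarantees under Assumptions 1 and 2 when τ₀ is attainable. Each initially full channel adds the cost of one buffer. "Equal phases" means equal rising and falling delays, and σ is the largest excess of a process's response time over the buffer's.*

Section V proves lower bounds for the first two rows. Section VI discusses earlier work, and Section VII concludes.

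## II. Event-Rule Systems

We use the repetitive event-rule systems of Burns [3], with occurrence index offsets counted in half periods. A system is a finite directed graph whose vertices are transitions. Each edge, or *rule*, u → v has a rational delay α and an integer offset ε. A *timing at half period T* is a function x on the vertices such that every rule satisfies

$$x(v)\ge x(u)+\alpha-\varepsilon T .$$

The cycle time is at most 2T exactly when such a timing exists. The pointwise maximum of two timings is a timing. Shifting each x(v) by its own integer multiple of T changes the offsets but not the cycle time. We call this *renumbering*.

From now on T = τ₀/2, and the *weight* of a rule is α − εT.

### A. Processes and Channels

The vertices are partitioned into processes, which are joined by a set E of channels. A channel has ports ro_j and ri_j at its sender, and ports li_j and lo_j at its receiver. The *phase* j is an integer modulo L. For a four-phase handshake L = 2, and the phases are the rising and falling transitions. The case L = 1 is explained in Section II-C.

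The only rules between processes are the *request wires* ro_j → li_j and the *acknowledge wires* lo_j → ri_j. They have delay zero, since wire delays can be charged to the processes. The ports li_j and ri_j are *inputs*, and ro_j and lo_j are *outputs*. By adding zero-delay copies of the ports, we may suppose that no rule inside a process enters an input or leaves an output.

*Assumption 1:* The system is numbered so that all offsets inside processes are nonnegative. On each channel e, the request wires have offset m_e ∈ {0,1} and the acknowledge wires have offset g_e = 1 − m_e.

Channel e is *empty* if m_e = 0 and *full* if m_e = 1. The assumption describes a system in which every process starts at the beginning of the rising or the falling half of its cycle. A channel is full when it starts with an unacknowledged request.

*Example 1:* The PCHB reshuffling [8] is

$$*[[\neg ri\wedge li];\ ro{\uparrow};\ lo{\uparrow};\ [ri];\ ro{\downarrow};\ [\neg li];\ lo{\downarrow}].$$

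Start each process at the top of its loop. Subtract T from the times of ri↑, ro↓, li↓ and lo↓, and subtract 2T from that of ri↓. Assumption 1 then holds with all channels empty.

For vertices u and v of one process, let D(u,v) be the greatest weight of a path from u to v inside that process, or −∞ if there is none. We suppose that no process contains a cycle of positive weight, since otherwise τ₀ is unattainable. Times given to the ports extend to the interiors of the processes exactly when

$$x(o)\ge x(i)+D(i,o)\quad\text{for every input } i \text{ and output } o \text{ of the same process.}\tag{1}$$

The extension is obtained from longest paths.

We call (li_j, lo_j) and (ri_j, ro_{j+1}), with both ports on the same channel, the *response pairs*. Their values of D are the *response times*.

### B. Slack Matching Buffers

*Assumption 2:* The slack matching buffer is a process with one input channel, one output channel and nonnegative offsets. Its only finite input-to-output values are

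$$D(li_j,ro_j)=f,\quad D(ri_j,lo_{j+1})=b,\quad D(li_j,lo_j)=p,\quad D(ri_j,ro_{j+1})=q,$$

where f > 0 and f + b ≤ p + q ≤ T. On each of its channels, every process of the system has D(li_j,lo_j) ≥ p or D(ri_j,ro_{j+1}) ≥ q, whichever applies.

The inequalities f + b ≤ p + q ≤ T correspond to inequalities (2)–(9) of [13], imposed here on the buffer alone. The last condition, that the buffer responds no more slowly than the processes, is not assumed in [13]. For L = 2, the buffer is a weak-condition half-buffer (WCHB) with equal rising and falling delays. The other processes may have unequal delays and may be full-buffers.

Put

$$h=T-b,\qquad d=(L-1)(T-p-q),\qquad H=h+d .$$

Assumption 2 gives

$$0\le d\le h-f.\tag{2}$$

Inserting n_e buffers divides channel e into n_e + 1 segments. The last segment keeps the offsets of e, and the others are empty. Each buffer on e has a rational cost c_e ≥ 0. Let OPT be the least cost of an insertion with cycle time at most τ₀, or ∞ if there is none. Write C_all for the sum of all c_e, and C_full for the sum over the full channels.

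### C. Folded Systems

A four-phase system is *folded* by identifying the two phases of every port, in the processes and in the buffer. Each value of D becomes a maximum over phases, and the result has L = 1. Every timing of the folded system gives a timing of the original one, so folding is always safe. It plays the role of the common rising and falling latency bounds in [13]. A folded buffer has only four input-to-output values, whatever its reshuffling. It may be a full-buffer, in which case b includes a term −T.

A system has *equal phases* if exchanging the two phases preserves D. Folding then loses nothing: the maximum of a timing and its phase-exchanged copy is a timing that agrees on the two phases. Results for L = 1 therefore apply to these systems with their true optimum. For other systems, one may fold and compare with the folded optimum, or use the results for L = 2.

## III. Necessary and Sufficient Conditions for Slack Matching

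We first eliminate the interior of a chain of buffers. We then measure the time that each handshake has to spare. The subscript e is omitted when one channel is under discussion.

Let Δ ≥ 0, T′ = T + Δ and h′ = h + Δ. For a channel with n buffers, consider the following constraints for all j:

$$x(ri_j)\ge x(ro_j)+p-T,\qquad x(li_{j+1})\ge x(lo_j)+q-T,\tag{3}$$

$$x(li_j)-x(ro_j)+mT'\ge nf,\tag{4}$$

$$x(ri_{j+n})-x(lo_j)+gT'\ge -nh'.\tag{5}$$

By Assumption 2, constraints (1) and (3) imply

$$x(ro_{j+1})\ge x(ro_j)-(T-p-q),\qquad x(lo_{j+1})\ge x(lo_j)-(T-p-q).\tag{6}$$

In particular, the times of the phases of lo differ by at most d.

**Lemma 1:** If some x satisfies (1) and (3)–(5), then the system with n_e buffers on each channel e has cycle time at most τ₀ + 2Δ. For Δ = 0 the converse holds.

*Proof:* For the converse, take a timing of the buffered system at half period T. It satisfies (1). Following the requests through the n buffers gives (4), and following the acknowledgments back gives (5).

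For the first part of (3), go from ro_j along the request wire, through the response of the next process or buffer, and back along the acknowledge wire. The response has weight at least p, and the two wires have total offset one. The second part follows in the same way, starting from lo_j.

Now let x satisfy (1) and (3)–(5). Offsets inside processes and buffers are nonnegative, so their rules remain satisfied when T increases to T′. If n = 0, then (4) and (5) are the wire rules at T′.

Suppose n ≥ 1. We find numbers r_k(j) and a_k(j), for 0 ≤ k ≤ n, and give the ports li_j, lo_j, ro_j, ri_j of the k-th buffer the respective times

$$r_{k-1}(j),\qquad a_{k-1}(j),\qquad r_k(j),\qquad a_k(j)-T' .$$

The wires between buffers are then satisfied. The buffers satisfy (1) if

$$\begin{aligned}
r_k(j)&\ge r_{k-1}(j)+f, & a_{k-1}(j)&\ge r_{k-1}(j)+p,\\
a_{k-1}(j+1)&\ge a_k(j)-h', & r_k(j+1)&\ge a_k(j)+q-T'.
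\end{aligned}\tag{7}$$

The wires at the two ends require

$$r_0(j)\ge x(ro_j),\qquad a_n(j)\ge x(lo_j)+mT',\tag{8}$$

$$r_n(j)\le x(li_j)+mT',\qquad a_0(j)\le x(ri_j)+T'.\tag{9}$$

Consider two assignments.

1) Let r_k(j) = x(ro_j) + kf and a_k(j) = r_k(j) + p. The first row of (7) holds with equality. The second follows from (6), because T − p − q is at most both h′ − f and T′ − p − q. The bounds (9) follow from (4) and (3), respectively. The first bound in (8) holds.

2) Let a_k(j) = x(lo_{j−n+k}) + mT′ − (n−k)h′ and r_k(j) = a_k(j−1) + q − T′. The second row of (7) holds with equality, and the first follows from (6) as before. The bounds (9) follow from (3) and (5), respectively. The second bound in (8) holds.

The pointwise maximum of the two assignments satisfies all of (7)–(9). ■

Constraint (1) can be imposed through the original rules of the processes. Lemma 1 adds only 4L constraints per channel to these rules. For L = 1, it is an exact MILP whose only integer variables are the n_e.

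Define the spare times on the wires of a channel by

$$s_j=x(li_j)-x(ro_j)+mT,\qquad t_j=x(ri_j)-x(lo_j)+gT .$$

A negative t_j calls for buffers, and a positive s_j leaves room for their latency. We need a lower bound on s_i + t_j. For a response pair (i,o), let

$$R(i,o)=\max_{i',o'}\ \bigl[D(i',o)+D(i,o')-D(i',o')\bigr].$$

The maximum ranges over inputs i′ and outputs o′ of the same process for which the first two terms are finite. It may be +∞. Taking i′ = i shows that R(i,o) ≥ D(i,o).

The *margin* of channel e is

$$\mu_e=\begin{cases}T-R(li,lo)-R(ri,ro), & L=1,\\ \min_j\min\{\,p-R(li_j,lo_j),\ q-R(ri_j,ro_{j+1})\,\}, & L=2.\end{cases}$$

It depends only on the two processes at the ends of e, the buffer and the target. The margin of the system is μ = min_e μ_e.

**Lemma 2:** Let x satisfy (1) and (3). In polynomial time we can change x so that (1) and (3) still hold, no s_j or t_j decreases, and every channel has s_i + t_j ≥ μ_e for all i and j. If the data and x are integers, the new x is integer.

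*Proof:* First lower each output o to max_i [x(i) + D(i,o)]. Then raise each input i to min_o [x(o) − D(i,o)]. These values are finite because response times are finite. Both steps preserve (1). Inputs only move later and outputs only move earlier, so (3) is preserved and no s_j or t_j decreases.

An instance of (1) that is tight after the first step stays tight after the second. Thus, for each response pair (i,o), there are i′ and o′ with

$$x(o)=x(i')+D(i',o),\qquad x(i)=x(o')-D(i,o').$$

Since x(o′) ≥ x(i′) + D(i′,o′), it follows that x(o) − x(i) ≤ R(i,o).

For L = 1, the claim follows from

$$s+t=T-[x(lo)-x(li)]-[x(ro)-x(ri)].$$

For L = 2, constraint (3) gives

$$s_j+t_j\ge p-[x(lo_j)-x(li_j)],\qquad s_{j+1}+t_j\ge q-[x(ro_{j+1})-x(ri_j)].$$

Both right-hand sides are at least μ_e. ■

A process is *regular* if R = D on all its response pairs. When L = 1 and the processes are regular, μ_e is T minus the two response times on e. This is the spare time described in Section I-A.

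*Example 2:* Suppose that each response pair (i,o) has a vertex z that lies on every path from i to an output and on every path from an input to o. Splitting paths at z gives

$$D(i',o)+D(i,o')\le D(i,o)+D(i',o'),$$

so the process is regular. This covers the five reshufflings PCHB, WCHB, B1, B4 and B5 of [13], with any delays and any number of channels, provided that each wait is a single transition joining all the channels concerned. The vertex z is the wait that reads i.

*Example 3:* Let L = 1, and suppose that D depends only on the kinds of the two ports. Name its four values f′, b′, p′, q′ as in Assumption 2. Then R(li,lo) ≤ max(p′, f′+b′−q′) and R(ri,ro) ≤ max(q′, f′+b′−p′). So the process is regular if f′ + b′ ≤ p′ + q′. In particular, the slack matching buffer is regular.

## IV. Slack Matching Algorithm

The algorithm solves a relaxation of the conditions of Lemma 1, applies Lemma 2, and rounds each channel separately.

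### A. Rounding

Let x be a result of Lemma 2. Define the *deficit* of a channel by φ = max(0, max_j(−t_j)). Put on that channel

$$n=\begin{cases}0, & \varphi\le g\Delta,\\[2pt] \left\lceil\dfrac{\varphi+d-g\Delta}{h+\Delta}\right\rceil, & \varphi>g\Delta\end{cases}\tag{10}$$

buffers.

**Lemma 3:** This choice satisfies (5). If n ≥ 1, then

$$\varphi>g\Delta+(n-1)(f+\Delta)\qquad\text{and}\qquad s_j\ge\mu+\varphi\ \text{ for all } j.\tag{11}$$

*Proof:* If n = 0, the left side of (5) is t_j + gΔ ≥ 0. If n ≥ 1, it equals

$$t_{j+n}+x(lo_{j+n})-x(lo_j)+g\Delta\ \ge\ -\varphi-d+g\Delta\ \ge\ -nh' .$$

The first part of (11) is immediate for n = 1. For n ≥ 2, the definition of n gives

$$\varphi>g\Delta+(n-1)(h+\Delta)-d,\tag{12}$$

and d ≤ (n−1)(h−f) by (2). The second part follows from Lemma 2, because φ > 0 means that φ = −t_i for some i. ■

### B. Rational Delays

**Theorem 1:** Under Assumptions 1 and 2, let Δ ≥ 0 be rational, with

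$$\Delta\ge\min(f-\mu,\ H).$$

A polynomial-time algorithm either reports correctly that τ₀ is unattainable, or returns an insertion with cycle time at most τ₀ + 2Δ. The cost of the insertion is at most OPT + (2L−1)C_all. If Δ > 0, it is also at most

$$\frac{H}{\Delta}\,\mathrm{OPT}+C_{\rm full}.$$

In particular, if μ ≥ f, attainability of τ₀ can be decided in polynomial time.

*Proof:* Minimize Σ c_e ν_e over real x and ν ≥ 0, subject to (1), (3) and, for every channel and phase,

$$s_j\ge\nu f,\qquad -t_j\le\nu h+d,\qquad -t_j\le\nu H.\tag{13}$$

An insertion that meets τ₀ gives a feasible point with ν = n. Indeed, Lemma 1 gives s_j ≥ nf. It gives t_j ≥ 0 when n = 0, and −t_j ≤ nh + d ≤ nH when n ≥ 1. So if the linear program is infeasible, τ₀ is unattainable. Otherwise its value is at most OPT.

Apply Lemma 2 to an optimal solution. This preserves (13), so φ ≤ νh + d and φ ≤ νH. Choose n by (10). By Lemmas 1 and 3, the bound on the cycle time follows once we check (4), which reads s_j + mΔ ≥ nf. This is clear for n = 0. For n ≥ 1 there are two cases.

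1) Δ ≥ f − μ. By (11) and m + g = 1,

$$s_j+m\Delta>\mu+\Delta+(n-1)f\ge nf .$$

2) Δ ≥ H. We claim that ν ≥ n − m. For n = 1, this follows from νH ≥ φ > gH. For n ≥ 2, use (12) and Δ ≥ H ≥ max(h, 2d) to get

$$\nu h\ge\varphi-d>g\Delta+(n-1)h+(n-1)\Delta-2d\ge(n-m)h .$$

Since Δ ≥ f, we conclude that s_j + mΔ ≥ (n−m)f + mf = nf.

It remains to bound the cost. For n ≥ 2, (12) gives νh > (n−1)h − 2d. Hence n < ν + 1 + 2d/h ≤ ν + 2L − 1. The bound n ≤ ν + 2L − 1 also holds for n ≤ 1.

For n ≥ 1, (11) gives νH ≥ φ > (n−m)Δ. So if Δ > 0, every channel has n ≤ νH/Δ + m. Multiplying these bounds by c_e and summing proves the theorem. ■

**Corollary 1:** Suppose also that all processes are regular and that τ₀ is attainable. The following can be achieved in polynomial time.

- For L = 1: cycle time at most τ₀ + 2f and cost at most (h/f)OPT + C_full.
- For L = 2: cycle time at most τ₀ + 2(f+σ) and cost at most (2h−f)OPT/(f+σ) + C_full. Here σ is the greatest of the differences D(li_j,lo_j) − p and D(ri_j,ro_{j+1}) − q over all response pairs.

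*Proof:* For L = 2, we have μ = −σ and H ≤ 2h − f. Take Δ = f + σ.

For L = 1, a channel with μ_e < 0 has a handshake cycle of positive weight −μ_e. Every solution therefore puts a buffer on it. Insert one buffer on each such channel and treat it as a process. This process is regular by Example 3. Give both new channels the cost c_e. Assumptions 1 and 2 still hold, C_full is unchanged, and OPT decreases by the cost of the inserted buffers.

The handshake cycle of each new channel occurs in every solution, so its weight is not positive. Thus the new system has μ ≥ 0. Apply Theorem 1 with Δ = f and add back the cost of the inserted buffers, using h/f ≥ 1. ■

**Corollary 2:** Under Assumptions 1 and 2, suppose that b ≥ 0 and that τ₀ is attainable. Without any regularity condition, an insertion with cycle time at most (L+1)τ₀ and cost at most OPT + C_full can be found in polynomial time.

*Proof:* Take Δ = H, and note that H ≤ Lh ≤ LT. ■

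### C. Integer Delays

Delays are often counted in gate transitions. In that case a flow computation suffices, and we obtain a cost ratio even at the exact target.

**Theorem 2:** Under Assumptions 1 and 2, suppose that T, Δ ≥ 0 and all delays are integers, and that μ + Δ ≥ f − 1. A polynomial-time algorithm based on one minimum-cost flow computation either reports correctly that τ₀ is unattainable, or returns an insertion with cycle time at most τ₀ + 2Δ and cost at most

$$\min\Bigl\{Lh\cdot\mathrm{OPT},\ \ \frac{Lh}{\Delta+1}\,\mathrm{OPT}+C_{\rm full}\Bigr\}.$$

For L = 1, the cost is also at most OPT + (1 − 1/h)C_all.

*Proof:* Minimize

$$\sum_e c_e\sum_j\max(0,-t_{e,j})\tag{14}$$

subject to (1), (3) and s_{e,j} ≥ 0. Each constraint bounds a difference of two variables by an integer, and each term of (14) penalizes the violation of such a bound. This is the dual of a minimum-cost circulation problem. If it is feasible, an integer optimum can be found in polynomial time.

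Consider an insertion that meets τ₀, with x as in Lemma 1. This x is feasible. We claim that Σ_j max(0, −t_j) ≤ Lnh on each channel.

- If L = 1 or n is even, (5) gives −t_j ≥ 0 or less in the form −t_j ≤ nh for each j, which proves the claim.
- If L = 2 and n is odd, adding the two instances of (5) gives −t_0 − t_1 ≤ 2nh. Each −t_j is also at most nh + d ≤ 2nh. The claim follows.

Thus infeasibility certifies that τ₀ is unattainable, and otherwise the optimum of (14) is at most Lh·OPT.

Apply Lemma 2 to an integer optimum and round by (10). The deficits are integers, and Σ c_e φ_e ≤ Lh·OPT. For n ≥ 1, (11) strengthens to

$$\varphi\ge g\Delta+(n-1)(f+\Delta)+1.\tag{15}$$

Hence s_j + mΔ ≥ μ + Δ + 1 + (n−1)f ≥ nf. Constraint (4) also holds when n = 0. Lemmas 1 and 3 now give the cycle time.

Since f ≥ 1, (15) yields both n ≤ φ and n ≤ φ/(Δ+1) + m. For L = 1 and n ≥ 1, (10) gives φ ≥ (n−1)h + 1, so n ≤ φ/h + 1 − 1/h. All three bounds hold trivially for n = 0. Summing with weights c_e completes the proof. ■

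*Example 4:* Let L = 1, τ₀ = 18, f = 2 and b = 5, with integer delays and all channels empty. Then h = 4. Suppose that the target is attainable. If μ ≥ 1, the algorithm meets it at no more than four times the optimal cost. If μ ≥ 0, it reaches cycle time 20 at no more than twice the optimal cost.

## V. Limits of Polynomial-Time Slack Matching

The lower bounds use only very simple processes. A *stage* is a process with L = 1 and one internal vertex z. Every input has a rule of delay zero to z. There is a rule of delay F_e from z to ro for each output channel e, and one of delay B_e from z to lo for each input channel e. All these rules have offset zero. A stage is the folded form of a WCHB with equal phases, so the lower bounds apply to four-phase circuits.

In a *stage system* every process is a stage, and the buffer is the stage with delays f and b. Thus p = b and q = f. We always take F_e ≥ f, B_e ≥ b and F_e + B_e ≤ T. Assumption 2 then holds, all processes are regular, and μ_e = T − F_e − B_e.

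Let y(u) be the time of the internal vertex of stage u. At half period T′ = T + Δ, an unbuffered channel e from u to v requires exactly that

$$F_e\le y(v)-y(u)+m_eT'\le T'-B_e .$$

With n buffers, we add the n + 1 nonempty intervals of the segments. The exact requirement becomes

$$nf\le\xi_e\le\mu_e+\Delta+n(h+\Delta),\qquad\text{where }\ \xi_e=y(v)-y(u)+m_eT'-F_e .\tag{16}$$

### A. Cycle Time

We use the following recent result.

*Fact 1 (Fei, Minzer and Wang [5, Corollary 1.7]; see also [11]):* For every fixed K ≥ 3, it is NP-hard to distinguish 3-colorable graphs from graphs that are not K-colorable.

The next lemma combines two known devices. One is the arc digraph, used for hardness of coloring in [6]. The other is the local construction of a maximal independent set from a coloring, as in [4].

**Lemma 4:** From a graph G one can construct in polynomial time an acyclic digraph Q with these properties.

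- If G is 3-colorable, the vertices of Q can be labeled 0, 1, 2 so that every arc has one of the label pairs (0,1), (1,2), (0,2), (2,0).
- If the underlying graph of Q is K-colorable, then G is K′-colorable, where K′ depends only on K.

*Proof:* Orient G acyclically. The vertices of Q_ℓ are the directed paths of G with ℓ vertices. Each path with ℓ + 1 vertices gives an arc from its first ℓ vertices to its last ℓ vertices. These digraphs are acyclic. Take Q = Q_6.

The vertices of Q_{ℓ+1} are the arcs of Q_ℓ, and consecutive arcs are adjacent. Given a K-coloring of Q_{ℓ+1}, give each vertex of Q_ℓ the set of colors on its outgoing arcs. The color of an arc u → v belongs to the set of u and not to that of v. So Q_ℓ is 2^K-colorable. Five applications prove the second property.

For the first, take a two-way infinite sequence over {1,2,3} in which neighbors differ. Mark all positions of color 1. Next mark those of color 2 with no marked neighbor, and then those of color 3 with no marked neighbor. No two marks are adjacent, and every unmarked position has a marked neighbor. Whether position i is marked depends only on the colors at i−2, …, i+2.

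Label position i with 0 if it is marked, with 2 if i + 1 is marked, and with 1 otherwise. A 0 is followed by 1 or 2, and a 2 is followed by 0. If i has label 1, then i and i + 1 are unmarked. So i + 2 is marked, and i + 1 has label 2.

The label of i depends only on the six colors at i−2, …, i+3. Given a 3-coloring of G, give each six-vertex path the label that its colors determine for its third position. The colors of a seven-vertex path extend to an infinite sequence as above, so every arc of Q has a permitted pair. ■

**Theorem 3:** Fix rationals f > 0 and μ₀, Δ ≥ 0 with μ₀ + Δ < f. Given a target τ₀ and a stage system with buffer latency f and margin at least μ₀, it is NP-hard to distinguish between these cases:

- some insertion has cycle time at most τ₀;
- no insertion has cycle time at most τ₀ + 2Δ.

If f, μ₀ and Δ are integers with f ≥ 3 and μ₀ + Δ ≤ f − 2, this holds for integer data.

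*Proof:* Let γ = f − μ₀ − Δ. Choose a rational η with 0 < η ≤ min(γ/2, f/3), taking η = 1 in the integer case. Put λ = f − η.

Given G, construct Q by Lemma 4 and number its vertices 1, …, N in topological order. Set b = f, T = 2f(N+3) and π_i = 2f(i+1). The system has stages 1, …, N, S and W, and the following channels.

| Channel | State | F_e | B_e |
|---|---|---|---|
| i → j, for each arc of Q | empty | π_j − π_i − λ | T − F_e − μ₀ |
| S → i, for each i | empty | π_i | f |
| i → W, for each i | full | T + 2f − π_i − λ | f |
| W → S | full | T − 2f | f |

All these delays are at least f. The channels in the first row have margin μ₀, and the others have margin at least f.

Normalize y(S) = 0 and write y(i) = π_i + θ_i. Then ξ = λ + θ_j − θ_i on i → j, and ξ = θ_i on S → i. At half period T + Δ, the values of ξ on i → W and W → S sum to λ + 2Δ − θ_i.

Suppose that G is 3-colorable, and work at half period T. Set θ_i to 0, η or λ according as i has label 0, 1 or 2, and set y(W) = 2f. The label pairs (0,1), (1,2), (0,2), (2,0) give ξ = f, 2f − 3η, 2λ, 0, respectively. Each of these is zero or at least f. The other three kinds of channel have ξ = θ_i, λ − θ_i and 0, which are nonnegative.

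Put n = ⌊ξ/f⌋ on each channel. If n = 0, then ξ ≤ μ_e. If n ≥ 1, then ξ < (n+1)f ≤ nh, since h ≥ 2f. So (16) holds at half period T, and τ₀ is attainable.

Conversely, suppose that some insertion has cycle time at most τ₀ + 2Δ. Every ξ is nonnegative, so

$$0\le\theta_i\le\lambda+2\Delta<3f .$$

On a channel i → j, (16) gives ξ ≥ f if the channel is buffered, and ξ ≤ f − γ if it is not. Hence either θ_j − θ_i ≥ η, or θ_j − θ_i ≤ η − γ ≤ −η. Therefore ⌊θ_i/η⌋ is a proper coloring of Q with at most ⌈3f/η⌉ colors.

By Lemma 4, G is then K′-colorable for a constant K′, which we may take to be at least 3. Fact 1 completes the proof. ■

For margins between 0 and f, the allowance f − μ in Theorem 1 is thus the least possible unless P = NP. In particular, the term 2f in Corollary 1 cannot be reduced by any fixed amount, even if cost is ignored. For f ≥ 3, the integer threshold in Theorem 2 is sharp as well. These are statements about additive loss: the target in the reduction grows with N.

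### B. Cost

*Fact 2 (Svensson [15, Theorem 1.1]):* Assume the Unique Games Conjecture. Fix an integer k ≥ 2 and ζ > 0. Given an acyclic digraph on N vertices, it is NP-hard to distinguish between these cases:

- some set of at most (1/k + ζ)N vertices meets every directed path with k vertices;
- every induced subgraph with ζN vertices has a directed path with N^{1−ζ} vertices.

A proof of the conjecture is given in the preprint [10]. We keep it as an explicit hypothesis.

**Theorem 4:** Assume the Unique Games Conjecture. Fix an integer k ≥ 2, a number ρ < k, and rationals δ > Δ ≥ 0 and 0 < f ≤ δ. Consider stage systems with an acyclic process graph, empty channels, unit costs, and

$$F_e=B_e=b=\delta,\qquad T=(k+1)\delta .$$

Thus h = kδ and μ = (k−1)δ ≥ f. For such systems with τ₀ attainable, it is NP-hard to find an insertion with cycle time at most τ₀ + 2Δ and cost at most ρ·OPT.

*Proof:* Take a digraph as in Fact 2. Create a stage S and, for every vertex v, stages v⁻ and v⁺. Add channels v⁻ → S and S → v⁺, and a *vertex channel* v⁻ → v⁺. For every arc u → v, add a pipeline of k + 1 channels from u⁻ to v⁺ through k new stages. The process graph is acyclic.

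Call the difference of the times at the ends of a channel its *lag*. By (16), every lag is at least δ. At half period T + Δ, an unbuffered channel permits the lags in [δ, kδ + Δ]. At half period T, it permits [δ, kδ], and a channel with one buffer permits [δ + f, 2kδ].

Suppose that X meets every path with k vertices. Put one buffer on the vertex channel of each member of X. Let ℓ(v) = 0 for v in X. For other v, let ℓ(v) be the greatest number of vertices on a path that avoids X and ends at v. Let ℓ′(v) be the greatest value of ℓ on a predecessor of v, or 0 if there is none. Both functions lie in [0, k−1], and ℓ(v) = ℓ′(v) + 1 outside X. Set

$$y(S)=0,\qquad y(v^-)=(\ell(v)-k)\delta,\qquad y(v^+)=(\ell'(v)+1)\delta .$$

The lags are as follows.

- The channels at S have lags in [δ, kδ].
- A vertex channel has lag kδ if its vertex is outside X, and a lag in [(k+1)δ, 2kδ] otherwise.
- The pipeline for u → v has total lag (k + 1 + ℓ′(v) − ℓ(u))δ, which lies in [(k+1)δ, 2kδ]. Dividing it equally gives each of its channels a lag in [δ, 2δ].

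All these lags are permitted at half period T, so OPT ≤ |X|. Taking X to be all the vertices shows that τ₀ is always attainable.

Now take any insertion with cycle time at most τ₀ + 2Δ. Let v_1, …, v_K be a path whose vertex channels have no buffers. Then

$$\begin{aligned}
y(v_1^+)&\ge y(S)+\delta, & y(v_i^-)&\ge y(v_i^+)-k\delta-\Delta,\\
y(v_{i+1}^+)&\ge y(v_i^-)+(k+1)\delta, & y(S)&\ge y(v_K^-)+\delta .
\end{aligned}$$

Adding these inequalities gives K(δ − Δ) ≤ (k−1)δ, so K is bounded by a constant. We may suppose that N^{1−ζ} exceeds this constant, since instances of bounded size can be decided directly.

In the second case of Fact 2, the insertion must therefore buffer at least (1−ζ)N vertex channels. In the first case, OPT ≤ (1/k + ζ)N. For small ζ we have ρ(1/k + ζ) < 1 − ζ, so an algorithm with ratio ρ would distinguish the two cases. ■

Theorem 4 has three consequences for L = 1.

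- With δ = Δ + 1, the ratio h/(Δ+1) in Theorem 2 is optimal whenever it is an integer at least 2. In particular, the approximation threshold at the exact target is h. Taking f = δ, this holds even when every stage has the same delays as the buffer.
- With f = Δ and δ approaching Δ, the ratios h/Δ in Theorem 1 and h/f in Corollary 1 cannot be multiplied by any constant less than one.
- Take Δ = 0 and δ = f = 1, and charge only for the vertex channels. The same proof shows that the coefficient 1 − 1/h in Theorem 2 cannot be reduced.

## VI. Prior Work

Burns [3] introduced the timing model, and Lines [8] studied the reshufflings and dynamic slack. The first method of Prakash and Martin [13] gives sufficient conditions for systems of half-buffers. It uses O(|E|²|V|²) constraints in the worst case, where V is the set of processes. They ask for similar conditions for mixtures with full-buffers. Their second method treats mixtures through the constraint graph, with additional integer variables for the parity of n_e and for whether n_e is zero. Lemma 1 builds on their idea of summarizing a chain of buffers by its critical paths. Our assumptions differ from theirs and do not cover every system that their second method accepts.

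Prakash's thesis [12] proves NP-completeness by a reduction from subset sum, and gives a MILP for any QDI circuit. Beerel, Lines, Davies and Kim [2] give a compact MILP in a marked-graph model close to our stage systems, together with a heuristic based on linear programming. Venkataramani and Goldstein [16] give a heuristic that removes bottlenecks one at a time. Neither a compact MILP nor the use of a linear relaxation is therefore new. What we add is the margin condition, a rounding with proved bounds on both cycle time and cost, and the lower bounds.

Several of our tools come from neighboring problems. The use of minimum-cost flow follows retiming [7]. Aviles et al. [1] round a linear program for path balancing in multi-phase superconducting circuits. Marchetti and Munier-Kordon [9] study the choice of place capacities in event graphs. They prove NP-completeness from graph coloring and give a 2-approximation for the total capacity at maximum throughput. In their problem, added capacity adds no latency.

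Skutella [14] uses threshold rounding to trade time against cost in project scheduling, and Svensson [15] uses Fact 2 to prove hardness for that problem. In Theorem 1, the loss in time is additive and does not depend on the length of any ring or pipeline.

## VII. Conclusions and Future Work

Under Assumptions 1 and 2, slack matching has polynomial-time algorithms whose loss in cycle time and whose cost ratio depend only on local timing parameters. Initially full channels add at most one buffer each. For regular processes with equal phases, the loss in cycle time is two buffer latencies, and it vanishes when every margin is at least one buffer latency. Section V shows that these bounds, and the accompanying cost ratio, are best possible in general, given the cited hardness results and P ≠ NP.

We have not shown that the bounds for unequal phases, or the factors in Corollary 2, are optimal. We have not evaluated the algorithms on real designs. Conditional communication, and buffers that respond more slowly than the processes, are outside our analysis.
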